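# The oracle complexity of means in a cell of a CAT(0) cubical complex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodwin, Lewis, López-Acedo and Nicolae compute means in a CAT(0) cubical complex one cube at a time, with each geodesic supplying a subgradient. We determine, up to logarithmic factors, how many such subgradients a deterministic method needs for one cube of unrestricted dimension. For a fixed number of data points, at least three, at bounded distance from the starting point, the answer for objective error $\epsilon$ is $\epsilon^{-1/4}$. The lower bound holds even when the cube contains the mean. It also shows that every linearly convergent method using these subgradients must pay a power of the dimension.

## 1 Introduction: counting geodesics

The mean of finitely many points in a Hadamard space minimizes the sum of the squared distances to them. General methods for finding it move along geodesics toward the data, and converge sublinearly [2, 8, 17]. In phylogenetic tree space, another approach is to optimize within individual orthants [11, 16].

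For CAT(0) cubical complexes, Goodwin, Lewis, López-Acedo and Nicolae [7] gave this cellwise approach a complexity guarantee. They extract from one geodesic a Euclidean subgradient of a distance function on a cell. Cutting plane methods then solve the subproblem on an $n$-dimensional cell to accuracy $\epsilon$ with $\tilde O(n)$ geodesics per data point, where the tilde hides logarithmic factors. When $n$ is large, the alternative is the subgradient method, which needs $O(1/\epsilon)$ steps. For general nonsmooth strongly convex functions these are essentially the best possible guarantees [4, 12].

We ask how far they can be improved for means. We construct three points for which any deterministic method using $T$ geodesics from the cell misses the mean by a distance of order $T^{-2}$. Its objective error is then of order at least $T^{-4}$. The cell has dimension $O(T^4)$, so $\tilde O(n)$ cannot be replaced by $\tilde O(n^q)$ for any $q<\frac14$.

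We then show that the rate $T^{-4}$ is attainable, up to logarithms, in every cell of every finite CAT(0) cubical complex. The constants depend only on the number of data points and their distance from the starting point. We know of no earlier lower bound for this subproblem, and of no earlier dimension-free guarantee of this order.

Several ingredients come from earlier work.

- Our hard instances use two nested systems of constraints, on the odd and the even members of a hidden chain of sets. We take this pattern from the lower bound of Chakrabarty, Chen and Khanna for parallel matroid intersection [5]. Here each oracle call solves a whole optimization problem over one of the systems, and the exponent comes from the strict convexity of the Euclidean norm.
- The distance formula in Section 3 restates the geodesic conditions of Owen and Provan [15] through a norm of the type studied by Obozinski and Bach [14].
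- The algorithm uses quadratic majorants in the manner of Weiszfeld [19], the lattice arguments of Topkis [18], and Nesterov's acceleration [13]. Its inner loop recalls box-constrained matrix scaling [6] and monotone descent in discrete convex analysis [10].

A $T^{-4}$ rate also appears in recent work on linear optimization oracles over strongly convex sets [20]. The sets dual to our distance functions need not be strongly convex: they can be boxes.

## 2 The cell subproblem

Let $(\mathbf X,d)$ be a finite CAT(0) cubical complex, and identify one of its cells $P$ with $[0,1]^n$. Given a finite set $A\subset\mathbf X$ and positive weights $\lambda_a$ summing to one, we wish to minimize
$$f(x)=\sum_{a\in A}\lambda_a d^2(x,a)$$
over $P$. The minimizer over $\mathbf X$ is the *mean*. By the CAT(0) inequality, each function $d^2(\cdot,a)-|\cdot|^2$ is convex on $P$. Hence the minimizer $x^*$ over $P$ satisfies
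$$f(x)-f(x^*)\ge|x-x^*|^2\qquad(x\in P).\tag{2.1}$$

A *method* receives $n$, the weights, a point $x_0\in P$, and a number $R\ge1$ with $f(x_0)\le R^2$. It computes with exact real numbers and outputs a point of $P$. Its only other access to the problem is the following oracle.

**Oracle 2.2.** Given $x\in P$ and the label of a point $a\in A$, return $d(x,a)$ and the subgradient of $d(\cdot,a)|_P$ at $x$ provided by [7, Theorem 4.5].

For $x\ne a$, that subgradient equals $(x-z)/|x-y|$, where $[x,y]$ is an initial straight segment of the geodesic $[x,a]$ and $z$ is the nearest point to $y$ in $P$. Each call therefore costs one geodesic.

In the following results, $C$ and the constant implicit in $O(\cdot)$ are absolute.

**Theorem 2.3 (Lower bound).** *For every integer $T\ge1$ there is a dimension $n\le CT^4$ with the following property. For every deterministic method making at most $T$ calls, there is an instance with three equally weighted points, $x_0=0$, $R=1$, and mean $x^*\in P$, on which the output $\hat x$ satisfies*
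$$|\hat x-x^*|\ge\frac1{CT^2}\qquad\text{and}\qquad f(\hat x)-f(x^*)\ge\frac1{C^2T^4}.$$

**Theorem 2.4 (Upper bound).** *For $0<\epsilon\le1$, a deterministic method finds, on every instance, a point $x\in P$ with $f(x)\le\min_Pf+\epsilon$ using*
$$O\Big(|A|\,R^{7/4}\,\epsilon^{-1/4}\log^{13/4}\frac{2R}\epsilon\Big)$$
*calls.*

By (2.1), for fixed $R$ and $|A|\ge3$, locating $x^*$ to within distance $\delta$ thus has deterministic complexity $\delta^{-1/2}$, up to logarithms. If $R$ may grow, the construction also resists randomization.

**Theorem 2.5 (Randomized methods).** *For every $T\ge1$ there is a distribution on three-point instances with the following property. The instances share the same $n\le CT^5\log(2T)$, the same $x_0$, and the same $R$, which is polynomially bounded in $T$. With probability at least $0.99$, the output of any randomized method making at most $T$ calls satisfies*
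$$f(\hat x)-\min_Pf\ge \frac{R^2}{CT^4}.$$

In particular, a guarantee of $n^q\operatorname{polylog}(nR/\epsilon)$ calls for three points requires $q\ge\frac14$ for deterministic methods, and $q\ge\frac15$ for randomized ones.

We use the following notation. The vector $x_S$ is the restriction of $x$ to an index set $S$, and $x(S)=\sum_{i\in S}x_i$. The symbols $\circ,\wedge,\vee$ denote componentwise product, minimum and maximum. A function $F$ is *submodular* if $F(x\wedge y)+F(x\vee y)\le F(x)+F(y)$. We also recall that $d^2(x,a)$ is the least *energy* $\int_0^1|\gamma'|^2$ of a path $\gamma$ from $x$ to $a$.

## 3 Distances in orthant spaces

A graph $G$ on a finite set $V$ defines the *orthant space*
$$\mathcal O(G)=\{x\in\mathbf R^V_+ : x_ix_j=0\text{ for every edge }ij\}.$$
With its length metric, this space is CAT(0) by Gromov's criterion (see [1, 11]). For a positive integer $M$, truncating coordinates at $M$ is a nonexpansive retraction. Hence $\mathcal O(G)\cap[0,M]^V$, cut into unit cubes, is a finite CAT(0) cubical complex with the same distances.

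Let $\Gamma(S)$ denote the set of neighbors of $S\subset V$. For $a\in\mathcal O(G)$, define
$$\mathcal C_a=\{v\in\mathbf R^V_+ : |v_S|\le|a_{\Gamma(S)}|\text{ for all }S\subset V\},\qquad h_a(x)=\max_{v\in\mathcal C_a}\langle v,x\rangle.$$

**Lemma 3.1.** *All points $x,a\in\mathcal O(G)$ satisfy $d^2(x,a)=|x-a|^2+2h_a(x)$.*

**Proof.** Let $I$ consist of the elements of $\operatorname{supp}x$ with a neighbor in $\operatorname{supp}a$. Let $J$ consist of the elements of $\operatorname{supp}a$ with a neighbor in $\operatorname{supp}x$. Then $a_I=0$ and $x_J=0$, and every edge within the union of the two supports joins $I$ to $J$. For $\rho\in(0,\infty)^I$, set
$$H(\rho)=\sum_{i\in I}\frac{x_i^2}{\rho_i}+\sum_{j\in J}a_j^2\max_{i\in I\cap\Gamma(j)}\rho_i.$$

We first show that $d^2(x,a)=|x-a|^2+\inf H$. Given $\rho$, let $t_i=\rho_i/(1+\rho_i)$ and $s_j=\max_{i\in I\cap\Gamma(j)}t_i$. Move each coordinate linearly from its value at $x$ to its value at $a$. Do so during $[0,t_i]$ for $i\in I$, during $[s_j,1]$ for $j\in J$, and during $[0,1]$ otherwise. This path stays in $\mathcal O(G)$ and has energy $|x-a|^2+H(\rho)$.

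Conversely, on the geodesic let $t_i\in(0,1)$ be the first time that coordinate $i\in I$ vanishes, and define $\rho$ and $s$ correspondingly. Coordinate $j\in J$ vanishes on $[0,s_j]$. Applying Cauchy–Schwarz to each coordinate shows that the energy is at least $|x-a|^2+H(\rho)$.

It remains to show that $\inf H=2h_a(x)$. Take $v\in\mathcal C_a$. Integrating the inequalities $|v_S|^2\le|a_{\Gamma(S)}|^2$ over the level sets $S=\{i\in I:\rho_i>r\}$ bounds the second sum in $H$ below by $\sum_Iv_i^2\rho_i$. Since $v$ vanishes on $\operatorname{supp}x\setminus I$, we obtain $H(\rho)\ge2\langle v,x\rangle$.

For equality, note that the second sum is the maximum of $\sum_Iy_i\rho_i$ over the polytope of vectors $y$ obtained by dividing each mass $a_j^2$ among the neighbors of $j$ in $I$. The minimax theorem gives $\inf H=2\sum_Ix_i\sqrt{y_i}$ for one such $y$. Its componentwise square root, extended by zero, lies in $\mathcal C_a$. □

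## 4 Three hard points

Fix $T$, let $K=256(T+3)$, and choose an integer $b\ge2K^3$. Set
$$n=4Kb,\qquad\eta=\frac1K,\qquad e=\frac b{2K^2},\qquad\sigma=\frac{\eta^2}{512}.$$
Thus $e\ge K$ and $2Ke=\eta b$. Define a nonincreasing sequence by $m_{-1}=m_0=n$, $m_{K+1}=m_{K+2}=0$, and
$$m_j=(4K-j)b+(2K-j)e\qquad(1\le j\le K).$$

The coordinate set $V$ consists of $[n]=\{1,\dots,n\}$ and further elements $\nu_{-1},\nu_0,\dots,\nu_K$. The three data points are as follows, with all unspecified coordinates zero.

- The point $a^0$ has coordinate $2(1-\sigma)$ at every $i\in[n]$.
- For $k=1,2$, the point $a^k$ has coordinate $\sqrt{m_j-m_{j+2}}$ at each $\nu_j$ with $j\equiv k\pmod 2$.

Each point has norm at most $2\sqrt n$. The points stay fixed, and only the space around them varies.

A *chain of length* $\ell$, where $1\le\ell\le K$, is a sequence of sets
$$[n]=U_{-1}=U_0\supset U_1\supset\dots\supset U_\ell,\qquad |U_j|=(4K-j)b\quad(1\le j\le\ell).$$
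For $\ell<j\le K$ we put $U_j=U_\ell$, and we write $Q_j=[n]\setminus U_j$. The chain defines the bipartite graph $G$ that joins each $\nu_j$ to every element of $U_j$. All three points lie in $\mathcal O(G)$. Extending the chain deletes edges, and so enlarges the space.

A set $S\subset[n]$ is adjacent to $\nu_j$ exactly when $S\not\subset Q_j$. Since the sets $Q_j$ are nested, the sums defining $\mathcal C_{a^k}$ telescope. For $k=1,2$, this set is therefore
$$\mathcal C_k=\big\{v\in\mathbf R^n_+ : |v|^2\le n,\ \ |v_{Q_j}|^2\le n-m_j\ \text{ for }1\le j\le K,\ j\equiv k\big\}.$$
Write $h_k=h_{a^k}$. With equal weights, Lemma 3.1 gives, for $x\in\mathbf R^n_+$,
$$f(x)-f(0)=|x|^2+\tfrac23g(x),\qquad g(x)=h_1(x)+h_2(x)-2(1-\sigma)\sum_ix_i.\tag{4.1}$$

The mean always lies in $\mathbf R^n_+$. To see this, consider a nonempty set $S$ of elements $\nu_j$, with least index $j$. Then
$$|(a^1+a^2)_S|^2\le2m_j\le3|U_j|\le|a^0_{\Gamma(S)}|^2,$$
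so $a^1+a^2\in\mathcal C_{a^0}$. Thus $h_{a^0}(x)\ge\langle a^1+a^2,x\rangle$, and Lemma 3.1 yields $f(x)\ge f(x_{[n]})$ for every $x\in\mathcal O(G)$.

The mean detects the length of the chain. The origin is optimal if $a^0$ is the sum of a vector in $\mathcal C_1$ and a vector in $\mathcal C_2$. Each link of the chain forces these vectors to differ on one more block of coordinates, which increases their squared norms. A short chain can absorb this cost, but a full chain cannot.

**Proposition 4.2 (Short and long chains).** *Let $\mu=\eta^2/1536$.*

*(i) If $\ell\le K/256$, then the mean is $0$.*

*(ii) If $\ell=K$, then some $z\in[1,2]^n$ satisfies $f(\mu z)\le f(0)-4\mu^2n$, and the mean has norm between $2\mu\sqrt n$ and $2\sqrt n$.*

**Proof.** (i) Define $\phi\in\mathbf R^n$ to be $-\eta$ on $Q_1$ and $2(-1)^j\eta$ on $Q_j\setminus Q_{j-1}$ for $2\le j\le\ell$. On $U_\ell$, let it be the constant for which $\phi([n])=0$. Then $|\phi_i|\le2\eta$ for all $i$, and
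$$\phi(Q_j)=(-1)^j\eta b\quad(1\le j\le\ell),\qquad|\phi|^2\le4\eta^2b\ell\le\min\{\eta b,\,2\sigma n\}.$$

Set $v^1=(1-\sigma)(\mathbf 1+\phi)$ and $v^2=(1-\sigma)(\mathbf 1-\phi)$. We check that $v^k\in\mathcal C_k$. First,
$$|v^k|^2\le(1-\sigma)^2(1+2\sigma)n\le n.$$
For $j\le\ell$ with $j\equiv k$,
$$|v^k_{Q_j}|^2\le jb-2\eta b+|\phi|^2\le jb-\eta b\le n-m_j.$$
For $j>\ell$,
$$|v^k_{Q_j}|^2\le\ell b+3\eta b\le jb-\eta b\le n-m_j.$$
Since $v^1+v^2=2(1-\sigma)\mathbf 1$, we deduce $g\ge0$. By (4.1), the mean is $0$.

(ii) Let $\alpha=\eta/4$. With $j$ ranging over $1,\dots,K$, define
$$z=\mathbf 1+\alpha\sum_j\mathbf 1_{Q_j},\qquad\tau^k=\mathbf 1+2\alpha\sum_{j\equiv k}\mathbf 1_{Q_j}.$$
Then $z\in[1,2]^n$. The vectors $z$ and $\tau^k$ agree on $U_K$, and differ by at most $\alpha$ in each of the other $Kb$ coordinates.

Take $v\in\mathcal C_k$ and write $\tau=\tau^k$. Since $\tau_i\ge1$,
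$$2v_iz_i\le\tau_iv_i^2+\frac{z_i^2}{\tau_i}\le2z_i+\tau_i(v_i^2-1)+(z_i-\tau_i)^2.$$
The constraints on $v$ give
$$\sum_i\tau_i(v_i^2-1)=|v|^2-n+2\alpha\sum_{j\equiv k}\big(|v_{Q_j}|^2-jb\big)\le-2\alpha\sum_{j\equiv k}(2K-j)e.$$
Now sum over $i$, maximize over $v$, and add the results for $k=1,2$. Using $(2K-j)e\ge\eta b/2$, we get
$$h_1(z)+h_2(z)\le2\sum_iz_i+\alpha^2Kb-\frac{\alpha\eta Kb}2=2\sum_iz_i-\frac{\eta^2n}{64}.$$
Hence $g(z)\le4\sigma n-\eta^2n/64=-12\mu n$. By (4.1),
$$f(\mu z)-f(0)\le4\mu^2n-8\mu^2n=-4\mu^2n.$$

Finally, $g$ is positively homogeneous. Optimality of the mean $x^*$ along its own ray therefore gives $|x^*|^2=f(0)-f(x^*)$, which lies between $4\mu^2n$ and $4n$. □

### Hiding the chain

We need one rounding lemma, proved by the standard vertex argument of discrepancy theory [3].

**Lemma 4.3.** *Consider at most $r$ vectors $y\in\mathbf R^U_+$ and an integer $N$ with $r\le N\le|U|$. Some $N$-element set $U'\subset U$ satisfies $y(U')\ge\frac{N-r}{|U|}\,y(U)$ for all of these vectors.*

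**Proof.** Let $\beta=(N-r)/|U|$. Minimize $\theta(U)$ over $\theta\in[0,1]^U$, subject to $\langle\theta,y\rangle=\beta y(U)$ for each $y$. The vector $\beta\mathbf 1$ is feasible, so an optimal vertex has $\theta(U)\le N-r$. It also has at most $r$ fractional coordinates, so its support has at most $N$ elements. Take any $N$-element set containing that support. □

**Proof of Theorem 2.3.** Take $b=2K^3$, so that $n=8K^4$. We build the chain while answering queries from points $x\in\mathbf R^n_+$. Each answer will be the entire geodesic, as a path in $\mathbf R^V$, which determines the output of Oracle 2.2.

Begin with any chain of length $\ell=1$. The geodesic to $a^0$ is a straight segment for every chain. For a query $(x,a^k)$ with $k\in\{1,2\}$, proceed as follows.

1. If $\ell\not\equiv k\pmod 2$, extend the chain by one set, as described below.
2. Return the geodesic $[x,a^k]$ in the current space.
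3. Choose $v\in\mathcal C_k$ with $\langle v,x\rangle=h_k(x)$ and $|v|^2=n$, and store $y=v\circ v$.

The condition $|v|^2=n$ can be met by increasing a coordinate in $U_\ell$, since such coordinates appear in no other constraint.

We maintain the invariant
$$y(U_\ell)\ge m_\ell\quad\text{for every stored }y.\tag{4.4}$$
A newly stored vector satisfies it because $\ell\equiv k$. To extend the chain, let $u=|U_\ell|$ and choose $U_{\ell+1}\subset U_\ell$ of size $u-b$ such that
$$y(U_{\ell+1})\ge\frac{u-b-e/4}u\,y(U_\ell)\quad\text{for every stored }y.\tag{4.5}$$
Lemma 4.3 permits this, since fewer than $K/4\le e/4$ vectors are stored. We have $m_\ell=u+(2K-\ell)e$ and $(2K-\ell)/u\le1/(2b)$. Consequently
$$y(U_{\ell+1})\ge u-b-\frac e4+(2K-\ell)e-\frac e{2b}\Big(b+\frac e4\Big)\ge m_{\ell+1},$$
and the invariant persists.

We claim that each answer stays correct after every later extension. First, its vector $v$ remains in $\mathcal C_k$:

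- the constraints for sets already chosen when $v$ was stored are unchanged;
- the constraint for each set chosen afterward holds by (4.4);
- the constraints with $j>\ell$ hold because $y(U_\ell)\ge m_\ell\ge m_j$.

By Lemma 3.1, the distance from $x$ to $a^k$ has not decreased. The returned path still lies in the enlarged space, so it is still the geodesic.

When the method stops, $\ell\le T+1\le K/256$, so the current space has mean $0$. Continue extending the chain by (4.5) until it has length $K$. The resulting space gives the same answers, but its mean has norm at least $2\mu\sqrt n$.

Now scale the whole construction by $1/(2\sqrt n)$ and intersect both spaces with $[0,1]^V$. The data lie within distance $1$ of the origin. Both means lie in $P=[0,1]^n$, and they are at least $\mu=1/(1536K^2)$ apart. The common output misses one of them by at least $\mu/2$, and (2.1) gives the objective bound. □

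**Proof of Theorem 2.5.** Take $b=\lceil1536K^4\ln K\rceil$, choose a chain of length $K$ uniformly at random, and allow queries in $[\mu,2\mu]^n$. Simulate the procedure above, but extend the chain by revealing its next random member. Given the past, that member is uniformly distributed. After the method stops, make two further queries, $(\hat x,a^1)$ and $(\hat x,a^2)$.

When $v$ is stored, its coordinates in $U_\ell$ are constrained only through their norm, so they are proportional to those of $x$. The entries of $y$ on $U_\ell$, and on all later sets, are therefore within a factor $4$ of one another.

An extension removes a uniformly random set of $b$ coordinates. Hoeffding's inequality for sampling without replacement [9] shows that (4.5) fails for a given stored vector with probability at most
$$\exp\Big(-\frac{2(e/4)^2}{16b}\Big)=\exp\Big(-\frac b{512K^4}\Big)\le K^{-3}.$$
So, with probability at least $1-1/K$, it holds for all stored vectors at every extension up to length $K$.

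On that event, the simulated answers are the true answers for the full chain. Moreover, $f(\hat x)$ has the same value as for a chain of length at most $T+3=K/256$, so $f(\hat x)\ge f(0)$. By Proposition 4.2(ii), the error over $[\mu,2\mu]^n$ is at least $4\mu^2n$.

Scale by $1/\mu$ and truncate at a large integer. Then $P=[1,2]^n$ is a cell, and we may take $x_0=\mathbf 1$ and $R=3\sqrt n/\mu$. The error is at least $4n=\frac49\mu^2R^2$. □

## 5 Majorants of distance functions

We return to an arbitrary finite CAT(0) cubical complex. The upper bound rests on the fact that a cutting plane for a squared distance also determines a quadratic upper bound. A small example shows how.

**Example 5.1 (A square and an edge).** Attach a unit edge to the square $P=[0,1]^2$ at the origin, and let $a$ be its far end. For nonzero $x\in P$,
$$d^2(x,a)=(|x|+1)^2=\min_{0<t<1}\Big\{\frac{|x|^2}t+\frac1{1-t}\Big\},$$
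where $t$ is the time spent in the square. Fixing the optimal $t$ gives a quadratic that majorizes $d^2(\cdot,a)$ and touches it at $x$. Its coefficient, $1+1/|x|$, can be read from the gradient. This coefficient is unbounded, but it is large only when $x$ is small.

**Theorem 5.2 (Structure of squared distances).** *For each $a\in\mathbf X$ there are a point $p\in P$ and a convex function $D:\mathbf R^n\to\mathbf R$, equal to $d^2(\cdot,a)$ on $P$, with the following properties.*

*(i) At each $x\in\operatorname{int}P$ we have $\nabla D(x)=2w(x)\circ(x-p)$, where $w_i(x)\ge1$ for all $i$, with equality if $0<p_i<1$. Furthermore,*
$$D(z)\le D(x)+\sum_iw_i(x)\big((z_i-p_i)^2-(x_i-p_i)^2\big)\qquad(z\in\mathbf R^n).$$

*(ii) Let $N=\{i:p_i=0\}$, and hold the coordinates outside $N$ fixed. On $P$, the function $D$ is submodular in $x_N$, and $D(x)-|x_N|^2$ is nondecreasing in $x_N$. On $\operatorname{int}P$, each weight $w_i$ with $i\in N$ is nonincreasing in $x_N$.*

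**Proof.** We use the representation of Ardila, Owen and Sullivant [1]. Given a root vertex, the hyperplanes of $\mathbf X$ form a poset $V$ in which certain pairs are called inconsistent. The complex consists of the points $z\in[0,1]^V$ such that $z_iz_j=0$ for inconsistent pairs, and $z_i=1$ whenever $i\prec j$ and $z_j>0$. The root is $0$. Moving the root across hyperplane $i$ replaces $z_i$ by $1-z_i$.

Root the complex at a vertex of $P$, so that the coordinates $1,\dots,n$ of $P$ are minimal elements of $V$. Choose this vertex so that $a_1,\dots,a_n>0$, and let $p=(a_1,\dots,a_n)$.

A *schedule* assigns times $0\le s_j\le t_j\le1$ to each $j\in\operatorname{supp}a$, subject to
$$s_j=0\ \text{ if }j\in[n],\qquad t_j=1\ \text{ if }a_j<1,\qquad t_i\le s_j\ \text{ if }i\prec j.$$
For $x\in\mathbf R^n$, define
$$D(x)=\min_{\text{schedules}}\Big\{\sum_{i\in[n]}\frac{(x_i-p_i)^2}{t_i}+\sum_{j\in\operatorname{supp}a\setminus[n]}\frac{a_j^2}{t_j-s_j}\Big\},\tag{5.3}$$
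where $0/0=0$ and other quotients by zero are $+\infty$. The cost is lower semicontinuous and jointly convex in $(x,s,t)$. Schedules form a polytope, and some schedule has all durations positive. Thus the minimum is attained, and $D$ is finite and convex.

Let $x\in P$. Given a schedule of finite cost, move each coordinate $j\in\operatorname{supp}a$ linearly to $a_j$ during $[s_j,t_j]$. This path respects the order, and its support contains no inconsistent pair, so it lies in $\mathbf X$. Its energy is the cost of the schedule.

Conversely, parametrize the geodesic $[x,a]$ by $[0,1]$. If $a_j=1$, let $t_j$ be the first time that coordinate $j$ equals $1$; otherwise let $t_j=1$. For $j\notin[n]$, let $s_j$ be the last time before $t_j$ at which coordinate $j$ vanishes. If $i\prec j$, then coordinate $i$ equals $1$ on $(s_j,t_j]$, so $t_i\le s_j$. We thus have a schedule, and by Cauchy–Schwarz its cost is at most the energy. Hence $D(x)=d^2(x,a)$.

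Formula (5.3) keeps its form when we reflect both $x_i$ and $p_i$ about $\frac12$. We may therefore return to the given coordinates on $P$, still with $t_i=1$ whenever $0<p_i<1$.

For (i), take an optimal schedule at $x\in\operatorname{int}P$. Each $t_i$ with $i\in[n]$ is positive, and we set $w_i(x)=1/t_i$. Using the same schedule at $z$ gives the stated inequality. A convex function touched from above by a smooth function is differentiable at the point of contact, with the same gradient.

For (ii), the function $D(x)-|x_N|^2$ is nondecreasing because $1/t_i\ge1$.

To prove submodularity, take optimal schedules at points $x,x'\in P$ that agree outside $N$. Their componentwise minimum and maximum are schedules. Use these at $x\wedge x'$ and $x\vee x'$ respectively, and compare total costs term by term.

- For $i\in[n]\setminus N$, the two terms are unchanged or exchanged.
- For $i\in N$, the larger numerator is now paired with the larger denominator, which cannot increase the sum.
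- For $j\notin[n]$, the two new durations lie between the old ones and have the same sum. Convexity of the reciprocal applies.

Hence $D$ is submodular in $x_N$.

Finally, for $i\in N$ we have $w_i=\partial_iD/(2x_i)$. By submodularity, this is nonincreasing in $x_j$ for $j\in N\setminus\{i\}$. It is nonincreasing in $x_i$ because (5.3) is concave in $x_i^2$. □

At an interior point, one oracle call gives $D$ and $\nabla D$. By (i), the point $p$ is the Euclidean projection of $x-\frac12\nabla D(x)$ onto $P$. The same call therefore gives $p$ and $w(x)$. Since distance functions are $1$-Lipschitz, we also have
$$|w(x)\circ(x-p)|\le d(x,a).\tag{5.4}$$

## 6 A matching algorithm

We first treat functions whose curvature is large only near the lower faces of a box. We approach those faces from above, at most halving each coordinate in each phase. Submodularity ensures that we never need to turn back.

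**Lemma 6.1 (Halving boxes).** *Let $u^0\in\mathbf R^n$ have positive coordinates. Let $F$ be continuous and submodular on the box $[0,u^0]$, with $F-|\cdot|^2$ convex and $F(u^0)-\min F\le\Delta$. Fix $\kappa\ge1$ and $\Lambda>0$. Suppose that at every positive $z\le u^0$, one evaluation provides $\nabla F(z)$ and a vector $W\ge0$ such that $|W\circ z|\le\Lambda$ and*
$$x\mapsto\sum_i(\kappa+W_i)x_i^2-F(x)\quad\text{is convex on }[z,u^0].$$
*For $0<\delta\le\Delta$, set $L=\lceil\log_2(2\Delta/\delta)\rceil$. Then we can minimize $F$ to within $\delta$ using*
$$O\big((\sqrt\kappa+(\Lambda^2/\delta)^{1/4})\,L^{9/4}\big)$$
*evaluations.*

**Proof.** We use the following consequence of [13, Theorem 2]. Suppose that $\tilde F-\|\cdot\|^2$ and $c\|\cdot\|^2-\tilde F$ are convex on a box, for a weighted Euclidean norm $\|\cdot\|$. Then, from any starting point, $O(\sqrt c)$ gradient evaluations within the box suffice to halve the objective error.

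Let $\zeta=\delta/(4L+8)$ and $\theta=\min\{\kappa^{-1/2},(\zeta/\Lambda^2)^{1/4}\}$. Starting from $u=u^0$, we perform $L$ phases, each replacing $u$ by a point $u^+\in[u/2,u]$.

In a phase, obtain $W$ at $z=u/2$, and define
$$\omega_i=\max\{1,\theta^2W_i\},\qquad\|x\|^2=\sum_i\omega_ix_i^2,\qquad\tilde F(x)=F(x)+\sum_i(\omega_i-1)(x_i-u_i)^2.$$
Since $\omega_i-1\le\theta^4W_i^2$, the added term is at most $\theta^4\Lambda^2\le\zeta$ on $[u/2,u]$. Since $\kappa+W_i+\omega_i\le3\theta^{-2}\omega_i$, the result above applies on this box with $c=3\theta^{-2}$.

Start at $u$ and halve the error in $\tilde F$ until it is at most $\zeta$. The resulting point satisfies $F(u^+)\le\tilde F(u^+)\le\tilde F(u)=F(u)$. The initial error in every phase is therefore at most $\Delta$, and $\lceil\log_2(\Delta/\zeta)\rceil=O(L)$ halvings suffice. So, with $O(L/\theta)$ evaluations, we obtain
$$F(u^+)\le\min_{[u/2,u]}F+2\zeta.\tag{6.2}$$

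Write $m(u)=\min_{[0,u]}F$, attained at $\bar x$. Both $(u+\bar x)/2$ and $u^+\vee\bar x$ lie in $[u/2,u]$. Applying (6.2) with convexity, and then with submodularity, gives
$$F(u^+)\le\tfrac12\big(F(u)+m(u)\big)+2\zeta,$$
$$m(u)\le m(u^+)\le F(u^+\wedge\bar x)\le F(\bar x)+F(u^+)-F(u^+\vee\bar x)\le m(u)+2\zeta.$$
After $L$ phases, we therefore have $F(u)-m(u)\le2^{-L}\Delta+4\zeta$ and $m(u)\le\min F+2L\zeta$. The total error is at most $\delta$, and the number of evaluations is $O(L^2/\theta)$. □

### A submodular model

The objective $f$ need not be submodular, because different data points may lie beyond different faces of $P$. At each iterate, we keep the dependence on nearby faces exactly and replace the rest by its quadratic majorant.

Write $D_a,p^a,w^a,N_a$ for the objects that Theorem 5.2 associates with $a$, and set $\kappa=5R$. Consider $y\in\operatorname{int}P$ with $f(y)\le4R^2$, so that $\sum_a\lambda_ad(y,a)\le2R$. Reflect coordinates so that every $y_i\le\frac12$.

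Let $(x,z)_a$ be the vector equal to $x$ on $N_a$ and to $z$ elsewhere. Define
$$\Psi(x,z)=\sum_a\lambda_aD_a\big((x,z)_a\big),$$
$$q(z)=\sum_a\lambda_a\sum_{i\notin N_a}w^a_i(y)\big((z_i-p^a_i)^2-(y_i-p^a_i)^2\big).$$
Our model is $F(x)=\Psi(x,y)+q(x)$. The function $\Psi$ is convex, it satisfies $\Psi(x,x)=f(x)$ on $P$, and Theorem 5.2(i) gives
$$\Psi(y,z)\le f(y)+q(z)\qquad(z\in\mathbf R^n).\tag{6.3}$$

If $i\notin N_a$, then either $w^a_i(y)=1$ or $|y_i-p^a_i|\ge\frac12$. In both cases, (5.4) gives $w^a_i(y)\le1+2d(y,a)$. Hence
$$q(y+h)=\langle\nabla q(y),h\rangle+\sum_i\kappa_ih_i^2,\qquad0\le\kappa_i\le\kappa,\qquad|\nabla q(y)|\le4R.\tag{6.4}$$

**Lemma 6.5 (Progress).** *Let $\gamma=f(y)-\min_Pf$. Then*
$$f\Big(\frac{x+y}2\Big)\le\frac{F(x)+f(y)}2\quad(x\in P),\qquad\min_{[0,3/4]^n}F\le f(y)-\frac\gamma{12\kappa}.$$

**Proof.** For the first inequality, apply convexity of $\Psi$ at the midpoint of $(x,y)$ and $(y,x)$, and then use (6.3).

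For the second, let $h=x^*-y$, $\alpha=1/(6\kappa)$ and $\beta=\alpha/(1-\alpha)$. Then $y+\alpha h\in[0,\frac34]^n$, and
$$(y+\alpha h,\,y)=\alpha(x^*,x^*)+(1-\alpha)(y,\,y-\beta h).$$
Convexity and (6.3) give
$$F(y+\alpha h)\le f(y)-\alpha\gamma+(1-\alpha)q(y-\beta h)+q(y+\alpha h).$$
By (6.4), the linear parts of the last two terms cancel, and their sum is at most $3\kappa\alpha^2|h|^2$. Since $|h|^2\le\gamma$ by (2.1), the result follows. □

**Lemma 6.6 (Minimizing the model).** *For $0<\delta\le1$, we can minimize $F$ over $[0,\frac34]^n$ to within $\delta$ using $O\big(|A|(R^2/\delta)^{1/4}\log^{9/4}(2R/\delta)\big)$ calls.*

**Proof.** Set
$$c=\sum_a\lambda_aw^a(y)\circ p^a,\qquad u^0=(c\vee y)\wedge\tfrac34\mathbf 1.$$
By Theorem 5.2, the function $F(x)-|x-c|^2$ is nondecreasing on $P$. Replacing $x$ by $x\wedge c$ therefore does not increase $F$, so it suffices to minimize over $[0,u^0]$.

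Checking the cases $p^a_i=0$, $0<p^a_i<1$ and $p^a_i=1$ shows that
$$|w^a_i(y)p^a_i-y_i|\le2w^a_i(y)\,|y_i-p^a_i|.$$
With (5.4), this yields $|u^0-y|\le|c-y|\le4R$.

We now verify the hypotheses of Lemma 6.1. The model is submodular by Theorem 5.2(ii), since $q$ is separable. The function $F-|\cdot|^2$ is convex by the CAT(0) inequality and the bounds $w^a_i\ge1$.

For positive $z\le u^0$, call the oracle at the interior point $(z,y)_a$ for each $a$. These calls give $\nabla F(z)$ and
$$W_i=\sum_{a:\ i\in N_a}\lambda_aw^a_i\big((z,y)_a\big).$$
For $x,x'\in[z,u^0]$, the majorant in Theorem 5.2(i), the monotonicity of the weights, and (6.4) imply
$$F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\sum_i(\kappa+W_i)(x'_i-x_i)^2.$$
This is the required convexity condition. By (5.4) and the monotonicity of $D_a$,
$$|W\circ z|\le\sum_a\lambda_ad\big((u^0,y)_a,a\big)\le2R+4R,$$
so we may take $\Lambda=6R$.

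Finally, the triangle inequality gives $\Psi(u^0,y)\le(2R+4R)^2$, and (6.4) gives $q(u^0)\le16R^2+80R^3$. Lemma 6.5 shows that $F\ge-f(y)\ge-4R^2$ on $P$. Thus Lemma 6.1 applies with $\Delta=136R^3$. □

**Algorithm 6.7 (Minimize the mean objective over a cell).**

1. Choose $y\in\operatorname{int}P$ within distance $1$ of $x_0$.
2. Repeat $\lceil48\kappa\ln(4R^2/\epsilon)\rceil$ times:
   - reflect coordinates so that $y\le\frac12\mathbf 1$, and form the model $F$;
   - find $x$ minimizing $F$ over $[0,\frac34]^n$ to within $\delta=\epsilon/(24\kappa)$;
   - replace $y$ by $(x+y)/2$ if this decreases $f$.
3. Return $y$.

**Proof of Theorem 2.4.** Initially $f(y)\le(R+1)^2\le4R^2$. The iterates remain interior and $f(y)$ never increases, so both lemmas apply throughout.

Whenever the error $\gamma$ is at least $\epsilon$, Lemma 6.5 gives $F(x)\le f(y)-\gamma/(24\kappa)$. The next error is then at most $(1-\frac1{48\kappa})\gamma$. Hence the final error is at most $\epsilon$.

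There are $O(R\log(2R/\epsilon))$ iterations. By Lemma 6.6, each uses $O\big(|A|(R^3/\epsilon)^{1/4}\log^{9/4}(2R/\epsilon)\big)$ calls. Multiplying gives the stated bound. □

These results concern a single cell, and do not bound the number of cells visited by the decomposition algorithm of [7]. The lower bounds apply to methods that learn about the complex through geodesics from the cell to the data, not to methods that read its combinatorial description. We have not determined the optimal dependence on $R$, the optimal power of $n$ at high accuracy, or whether randomization helps when $R$ is fixed.
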